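# A converse for the lava estimator, and the cost of adding dense and sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lava estimator is designed for regression coefficients that split into a dense part and a sparse part. We prove that it predicts well only when such a split exists. The setting is fixed-design regression with $p$ regressors, Gaussian errors and deterministic penalty levels, with no condition on the design or the signal. Lava's risk is at least $c/\sqrt{\log(ep)}$ times that of an oracle which chooses the best split, pays the ridge risk for the dense part, and pays one unit of variance per sparse coefficient. The result covers the lasso, which attains this factor on an equicorrelated design. We then ask whether ridge and lasso risks add. If ridge has risk at most $r$ at $\beta$ and the lasso has risk at most $r$ at $\delta$, with $1\le r\le p$, then one exponential-time estimator has risk $O(r\log(ep/r))$ at $\beta+\delta$. On some normalized designs no estimator avoids the logarithm.

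## 1. Introduction

Chernozhukov, Hansen and Liao (2017), CHL below, study coefficient vectors of the form
$$\theta=\underbrace{\beta}_{\text{dense}}+\underbrace{\delta}_{\text{sparse}}.$$
Their lava estimator puts a ridge penalty on the first part and a lasso penalty on the second. Their Theorem 3.3 bounds its prediction error by ridge-type terms for $\beta$ and a lasso-type term for $\delta$, minimized over all splits. Two questions determine how much room this leaves.

First, can lava do much better than such a bound suggests, by succeeding on signals that have no good split? With correlated regressors the answer is not obvious. The selected variables change from sample to sample, and the fit might be stable although no small model is close to it. We show that the possible gain is small. With risk measured in units of $\sigma^2/n$, for every design, every $\theta$ and all deterministic penalty levels,
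$$R_{\rm lava}(\theta)\ \ge\ \frac{c}{\sqrt{\log(ep)}}\ \min_{\beta+\delta=\theta}\big\{R_{\rm ridge}(\beta)+\|\delta\|_0\big\}.\tag{1.1}$$
Here ridge and lava use the same $\ell_2$ penalty level. The factor $\sqrt{\log(ep)}$ cannot be reduced.

Second, is there an estimator whose risk at $\beta+\delta$ is of order $R_{\rm ridge}(\beta)+R_{\rm lasso}(\delta)$, where these are the actual risks and not upper bounds for them? This would be the ideal form of the lava guarantee. We show that the lasso term must in general be multiplied by a logarithm, and that a logarithm suffices on every design. In our example ridge and the lasso are uniformly consistent on their own signals, while no estimator is uniformly consistent on the sums.

For orthonormal designs, the comparison of thresholding with ideal selection goes back to Donoho and Johnstone (1994). Converses are known there as maxiset theorems (Cohen et al., 2001); see also Johnson et al. (2015). Beyond that case, Zhang et al. (2017) construct particular designs on which separable penalties fail. Bellec (2018) and van de Geer (2018) bound the lasso error from below through compatibility constants, for sufficiently large coefficients. Chatterjee (2014) gives a variational description of the error of convex-constrained least squares. To our knowledge, a bound such as (1.1), valid at every signal and every design, is new even for the lasso. Its counterpart for ridge is due to Dhillon et al. (2013).

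Work on superpositions typically assumes that the components are incoherent or randomly oriented (McCoy and Tropp, 2013; Gu and Banerjee, 2016), or that a transformed design satisfies a compatibility condition (Ćevid et al., 2020). We determine the worst-case loss for ridge and the lasso without such assumptions.

Section 2 gives the converse and shows that it is sharp. Section 3 treats the addition of risks, and Section 4 concludes. Proofs are in the appendix.

**Notation.** The letters $c,C$ denote positive absolute constants. The Euclidean norm is $\|\cdot\|$, the number of non-zero entries is $\|\cdot\|_0$, and a prime denotes transposition. The columns of $X$ are $x_1,\dots,x_p$, and $\mathcal X_T$ is the span of those indexed by $T$. We write $\log_+=\max(\log,0)$ and
$$L(r)=1+\log_+(p/r).$$
The function $L$ is non-increasing, and $rL(r)$ is increasing.

## 2. A converse for lava in the regression model

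### 2.1. Setting

Let $Y=X\theta+U$, where $X\ne0$ is a fixed $n\times p$ matrix and $U\sim N(0,\sigma^2I_n)$. The risk of an estimator is
$$R(\theta,\widehat\theta)=\sigma^{-2}\,\mathrm E\|X\widehat\theta-X\theta\|^2 .$$
For $0<\lambda_1<\infty$ and $0<\lambda_2\le\infty$, lava is $\widehat\beta+\widehat\delta$, where $(\widehat\beta,\widehat\delta)$ minimizes
$$n^{-1}\|Y-X(\beta+\delta)\|^2+\lambda_2\|\beta\|^2+\lambda_1\|\delta\|_1 .$$
We denote its risk by $R_{\rm lava}(\theta;\lambda_1,\lambda_2)$. The case $\lambda_2=\infty$ is the lasso, with risk $R_{\rm lasso}(\theta;\lambda_1)$.

Put $\mathsf P_{\lambda}=X(X'X+n\lambda I_p)^{-1}X'$ and $\mathsf K_\lambda=I_n-\mathsf P_\lambda$, with $\mathsf P_\infty=0$. The ridge risk is
$$R_{\rm ridge}(\beta;\lambda)=\operatorname{tr}\mathsf P_\lambda^2+\sigma^{-2}\|\mathsf K_\lambda X\beta\|^2 .$$

### 2.2. Small risk forces a good split

**Theorem 2.1 (Converse for Lava).** *Let $X,\theta,\lambda_1,\lambda_2$ be as above, and let $R=R_{\rm lava}(\theta;\lambda_1,\lambda_2)$. For every $t\ge1$ there is a split $\theta=\beta+\delta$ with*
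$$\|\delta\|_0\le CtR,\qquad R_{\rm ridge}(\beta;\lambda_2)\le CR\,\{1+L(R)/t\}.$$

To read this as a lower bound, define the risk of an oracle that pays $\ell$ for each sparse coefficient:
$$O_\ell(\theta;\lambda_2)=\min_{\beta+\delta=\theta}\big\{R_{\rm ridge}(\beta;\lambda_2)+\ell\|\delta\|_0\big\}.$$

**Corollary 2.1 (Reverse Oracle Inequality).** *In the same setting, for $1\le\ell\le\log(ep)$,*
$$R_{\rm lava}(\theta;\lambda_1,\lambda_2)\ \ge\ \frac{c\,O_\ell(\theta;\lambda_2)}{\sqrt{\ell\log(ep)}} .$$

**Remark 2.1 (Comparison with the upper bound).** In our units and at a fixed confidence level, the terms $B_3+B_4$ in CHL's Theorem 3.3 are of order $R_{\rm ridge}(\beta;\lambda_2)$. When their design impact factor is favorable and their term $B_2$ is comparable to $B_4$, that theorem bounds the error by a multiple of $O_{\log(ep)}$. By Corollary 2.1, lava's risk never falls below this benchmark by more than a factor $C\log(ep)$.

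**Remark 2.2 (Data-driven penalties).** Suppose the penalty levels are selected by any rule, such as SURE or cross-validation, from a deterministic grid of $N$ pairs. Let $R_{\rm sel}$ be the resulting risk. Each error $\|X\widehat\theta-X\theta\|/\sigma$ is a 1-Lipschitz function of $U/\sigma$. Its variance is therefore at most one, and the expected maximum of the $N$ downward deviations from the means is at most $\sqrt{2\log N}$. Hence
$$\min_{\rm grid}R_{\rm lava}\le1+2R_{\rm sel}+4\log N .$$
So Corollary 2.1, minimized over the grid, applies to $R_{\rm sel}$ up to an additive $C\log(eN)$.

### 2.3. The converse is sharp

**Theorem 2.2 (Equicorrelated Design).** *Let $1\le r\le p/5$ and $n=p+1$. Suppose $X'X/n$ has diagonal entries $1$ and off-diagonal entries $1/2$. There are $\lambda_1$ and a vector $\theta$ with equal coordinates such that $R_{\rm lasso}(\theta;\lambda_1)\le28r$, while*
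$$\sigma^{-2}\|X(\theta-\delta)\|^2\ \ge\ \frac{c\,r^2L(r)}{1+\|\delta\|_0}\qquad\text{whenever }\|\delta\|_0\le p/2 .$$

Thus a model with $tr\le p/2$ variables leaves an error of order at least $rL(r)/t$, as in Theorem 2.1. Taking $r=1$ and minimizing over $\|\delta\|_0$ gives $O_\ell(\theta;\infty)\ge c\sqrt{\ell\log(ep)}$ for $1\le\ell\le\log(ep)$. So Corollary 2.1 is attained at $\lambda_2=\infty$, up to a constant, for every such $\ell$. In particular, the lasso can beat least squares on the best fixed subset by a factor of order $\sqrt{\log p}$, and never by more.

## 3. The cost of adding a dense and a sparse signal

In this section $\sigma$ is known. Given the design and the penalty levels, define
$$\Theta_r=\{\beta+\delta:\ R_{\rm ridge}(\beta;\lambda_2)\le r,\ \ R_{\rm lasso}(\delta;\lambda_1)\le r\},\qquad M_r=\inf_{\widehat\theta}\sup_{\theta\in\Theta_r}R(\theta,\widehat\theta).$$
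The infimum is over all estimators. If risks added, $M_r$ would be at most of order $r$.

**Remark 3.1 (Orthonormal design).** If $X'X/n=I_p$, then $M_r\le6r$. Indeed, the ridge risk is then at least $\frac12\min(p,\|X\beta\|^2/\sigma^2)$. If $p\le2r$, use least squares. Otherwise $\|X\beta\|^2\le2r\sigma^2$. Since the lasso residual is 1-Lipschitz in $Y$, the lasso has risk at most $2r+4r$ at $\beta+\delta$.

### 3.1. An upper bound for every design

Let $\mathcal V_m$ be the span of the first $m$ left singular vectors of $X$, for $0\le m\le\operatorname{rank}X$. Let $\Pi_{m,T}$ be the orthogonal projection onto $\mathcal V_m+\mathcal X_T$. Define $X\widetilde\theta$ as the average of the fits $\Pi_{m,T}Y$ with weights proportional to
$$\pi_{m,T}\exp\Big\{-\frac{\|Y-\Pi_{m,T}Y\|^2}{4\sigma^2}-\frac{\operatorname{rank}\Pi_{m,T}}2\Big\},\qquad \pi_{m,T}=2^{-m-|T|-2}\binom p{|T|}^{-1}.$$
This is the exponentially weighted estimator of Leung and Barron (2006), with subset weights similar to those of Rigollet and Tsybakov (2011). Theorem 2.1 allows us to compare it with the actual risk of lava.

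**Theorem 3.1 (Risks Add up to a Logarithm).** *For every design, all vectors $\beta,\vartheta$ and all penalty levels $\lambda,\lambda_1,\lambda_2$,*
$$R(\beta+\vartheta,\widetilde\theta)\le C\{1+R_{\rm ridge}(\beta;\lambda)+R\,L(R)\},\qquad R=R_{\rm lava}(\vartheta;\lambda_1,\lambda_2).$$
*In particular, $M_r\le CrL(r)$ for all $r\ge1$.*

Taking $\beta=0$ and $\lambda=\infty$ shows that $\widetilde\theta$ matches oracle-tuned lava at every signal, up to a logarithmic factor and an additive constant.

### 3.2. A lower bound for every estimator

**Theorem 3.2 (The Logarithm Is Necessary).** *Let $s,m\ge1$ be integers, and put $n=s(m+2)$, $p=3s2^m$ and $r=7s$. There are penalty levels and an $n\times p$ design with $[X'X]_{jj}/n=1$ for all $j$, such that*
$$M_r\ \ge\ \frac{sm}7\ \ge\ \max\Big\{\frac n{21},\ \frac{rL(r)}{147}\Big\}.$$

**Remark 3.2.** On the usual scale $n^{-1}\mathrm E\|X\widehat\theta-X\theta\|^2$, ridge and the lasso have error at most $7\sigma^2/(m+2)$ on their own signals. Every estimator has worst-case error at least $\sigma^2/21$ on the sums. Consistency is therefore lost as $m\to\infty$, and $p/n$ may grow arbitrarily slowly.

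In the example, two strong factors tell the lasso which column in a block is active, so it pays nothing for the search. The dense part cancels these factors and removes that information.

## 4. Discussion

Theorem 2.1 shows that the sparse+dense model describes, up to logarithmic factors, every signal on which lava can succeed. A good split does not by itself guarantee success: lava's penalty is coordinate-separable, so the unfavorable designs of Zhang et al. (2017) apply to it.

The estimator in Theorem 3.1 averages over all subsets, and we make no claim about polynomial time. The design in Theorem 3.2 is highly collinear. It would be useful to know which designs beyond the orthonormal one allow risks to add with a constant factor. Our proofs use Gaussian errors and a fixed design.

## Appendix A. Proofs for Section 2

Dividing $Y,\theta,\lambda_1$ by $\sigma$, we assume $\sigma=1$. The fits are unchanged if $(X,\theta,\lambda_1,\lambda_2)$ is replaced by $(aX,\theta/a,a\lambda_1,a^2\lambda_2)$ with $a>0$. In the examples it therefore suffices to construct columns of equal length.

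### A.1. Gaussian measures on simplicial cones

We use the following theorem of Livshyts, Paouris and Pivovarov (2016), which sharpens the constant in Rudelson and Vershynin (2015).

> If a random vector has independent coordinates with densities bounded by $1$, then its orthogonal projection onto any $j$-dimensional subspace has density bounded by $2^{j/2}$.

The next lemma is the main step. Its comparison with independent exponential variables follows Barvinok and Hartigan (2010). The determinantal identity in Step 4 is known (see Dereziński et al., 2020), and we include its proof.

**Lemma A.1.** *Let $B$ be an $n\times m$ matrix of rank $m$, and let $b\in\mathbb R^n$. Let $a$ have density proportional to $\exp(-\|Ba-b\|^2/2)$ on $(0,\infty)^m$. Put $V=\mathrm E\|Ba-\mathrm EBa\|^2$ and $C_0=4\pi e^4$. For each $t\ge1$ there is a random set $T\subset\{1,\dots,m\}$, independent of $a$, with*
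$$\mathrm E|T|\le C_0tV,\qquad \mathrm E\operatorname{dist}^2(Ba,\operatorname{span}B_T)\le2C_0V+2m/t .$$

*Proof.* Let $a^\circ$ be the unique minimizer of $\frac12\|Ba-b\|^2-\sum_j\log a_j$ on the open orthant, and put $A=B\operatorname{diag}(a^\circ)$. The first-order condition is $A'(A\mathbf 1-b)=\mathbf 1$.

Set $\xi_j=a_j/a_j^\circ-1$. Then $Ba=A\mathbf 1+A\xi$, and
$$\tfrac12\|Ba-b\|^2=\tfrac12\|A\xi\|^2+\mathbf 1'\xi+\text{constant}.$$
The law $Q$ of $\xi$ therefore satisfies
$$dQ(u)=N^{-1}e^{-\|Au\|^2/2}\,dQ_0(u),$$
where $N$ is a normalizing constant and $Q_0$ is the law of $m$ independent centered standard exponential variables. The measure $Q_0$ is log-concave, with mean zero and identity covariance.

Let $\gamma_1,\dots,\gamma_m$ be the eigenvalues of $G=A'A$, and put
$$d=\sum_i\frac{\gamma_i}{1+\gamma_i},\qquad D=\sum_i\log(1+\gamma_i).$$

**Step 1: the normalizing constant.** The function $F(v)=\int e^{-\|A(u-v)\|^2/2}dQ_0(u)$ is log-concave by Prékopa's theorem, and $F(0)=N$. For $\eta\sim Q_0$, Jensen's inequality gives $-\log N\le-\mathrm E\log F(\eta)$.

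Let $Z=A\eta+\zeta$, with $\zeta\sim N(0,I_n)$ independent of $\eta$. Let $Q_Z$ be the conditional law of $\eta$ given $Z$. The Gibbs variational inequality gives
$$-\log F(\eta)\le\tfrac12\int\|A(u-\eta)\|^2dQ_Z(u)+\mathrm{KL}(Q_Z\|Q_0).$$
The first term has expectation $\mathrm E\|A\eta-\mathrm E[A\eta\mid Z]\|^2$. This is at most the error of the best linear predictor, which is $d$. The second term has expectation equal to the mutual information of $\eta$ and $Z$. This is at most $D/2$, because $Z$ has covariance $I+AA'$ and Gaussian laws maximize entropy. Hence
$$2\,\mathrm{KL}(Q\|Q_0)+\mathrm E\|A\xi\|^2=-2\log N\le2d+D.\tag{A.1}$$

**Step 2: a lower bound on the divergence.** Let $v_i$ be the variance of the $i$th coordinate of $\xi$ in an orthonormal eigenbasis of $G$, so that $V=\sum_i\gamma_iv_i$.

Project onto the eigenvectors indexed by a set $I$. The image of $Q_0$ has density at most $2^{|I|/2}$, by the quoted theorem. The image of $Q$ has entropy at most $\frac12\sum_{i\in I}\log(2\pi ev_i)$. Projection cannot increase divergence. With $\omega_i=4\pi ev_i$ and $I=\{i:\omega_i<1\}$, we obtain
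$$2\,\mathrm{KL}(Q\|Q_0)\ge\sum_i\log_+(1/\omega_i).$$

**Step 3: comparison.** For $u\ge0$ and $\omega>0$,
$$\log_+(1/\omega)+u\omega\ge\log(1+u).$$
This is clear for $\omega\ge1$. For $\omega<1$, use $u\omega\ge\log(1+u\omega)$. Concavity of the logarithm also gives
$$\log(1+e^3\gamma)\ge\log(1+\gamma)+\frac{3\gamma}{1+\gamma}.$$
Take $u=e^3\gamma_i$ and $\omega=\omega_i$, and sum over $i$. By Step 2,
$$2\,\mathrm{KL}(Q\|Q_0)+C_0V\ge D+3d.$$
Together with (A.1), this yields
$$d+\mathrm E\|A\xi\|^2\le C_0V.\tag{A.2}$$

**Step 4: choosing the columns.** Draw $T$ with probability $\det(tG_{TT})/\det(I+tG)$. Differentiating the identity $\sum_Tt^{|T|}\det G_{TT}=\det(I+tG)$ gives
$$\mathrm E|T|=\sum_i\frac{t\gamma_i}{1+t\gamma_i}\le td.$$
For $v\in\mathbb R^n$, summing the principal minors of the Gram matrix of $[\sqrt tA,\ v]$ gives
$$\sum_T\det(tG_{TT})\{1+\operatorname{dist}^2(v,\operatorname{span}A_T)\}=\det(I+tAA'+vv').$$
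The right side equals $\det(I+tG)\{1+v'(I+tAA')^{-1}v\}$. Taking $v=A\mathbf 1$,
$$\mathrm E\operatorname{dist}^2(A\mathbf 1,\operatorname{span}A_T)=\mathbf 1'G(I+tG)^{-1}\mathbf 1\le m/t.$$
Since $Ba=A\mathbf 1+A\xi$ and $\operatorname{span}A_T=\operatorname{span}B_T$, both claims follow from (A.2). ∎

### A.2. The active set of lava

Write $\mu=X\theta$, $\mathsf P=\mathsf P_{\lambda_2}$ and $\mathsf K=\mathsf K_{\lambda_2}$, so that $0\prec\mathsf K\preceq I$. By Theorem 3.1 of CHL, the lava fit is $\widehat\mu=\mathsf PY+\mathsf KX\widehat\delta$, where $\widehat\delta$ minimizes
$$\tfrac12(Y-X\delta)'\mathsf K(Y-X\delta)+\sum_jw_j|\delta_j|$$
with $w_j=n\lambda_1/2$. To deal with ties we allow arbitrary positive weights $w$, and write $R_w=\mathrm E\|\widehat\mu-\mu\|^2$.

Put $W=Y-X\widehat\delta$. Then
$$\widehat\mu=X\widehat\delta+\mathsf PW=Y-\mathsf KW.\tag{A.3}$$
By lasso duality, $\mathsf K^{1/2}W$ is the projection of $\mathsf K^{1/2}Y$ onto $\{u:|x_j'\mathsf K^{1/2}u|\le w_j\text{ for all }j\}$. So the fit is unique, Lipschitz in $Y$, continuous in $w$, and bounded in norm by $2\|Y\|$. By dominated convergence, $R_w$ is continuous in $w$.

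Call $w$ *generic* if, for every $g\in\mathbb R^n$, the columns with $|x_j'g|=w_j$ are linearly independent. For each dependent set of columns, fix one non-trivial relation $\sum_j\alpha_jx_j=0$. Failure of genericity forces one of the finitely many equations $\sum_j\pm\alpha_jw_j=0$. Generic weights are therefore dense. For such weights the Karush–Kuhn–Tucker (KKT) conditions determine $\widehat\delta$ uniquely. Let $\widehat J$ be its support.

Part (i) below uses polyhedral conditioning as in Lee et al. (2016). Part (iii) combines Stein's formula with a bound over all supports, a device also used by Bellec and Zhang (2021).

**Lemma A.2.** *Let $w$ be generic. Put $h=\mathsf KX\widehat\delta$, $\rho_0=\operatorname{tr}\mathsf P^2$, $\rho_1=\mathrm E\|h-\mathsf K\mu\|^2$ and $k=\mathrm E|\widehat J|$.*

*(i) Given $\widehat J=J$, the signs $\varsigma$ of $\widehat\delta_J$, and $W$, the vector $a=(|\widehat\delta_j|)_{j\in J}$ has the law in Lemma A.1, with $B=X_J\operatorname{diag}(\varsigma)$ and $b=\mu-W$.*

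*(ii) $\rho_0+\rho_1\le R_w$.*

*(iii) $k\le15R_wL(R_w)$.*

*Proof.* (i) By the KKT conditions, the signed support is $(J,\varsigma)$ exactly when $Y=W+Ba$ with $a\in(0,\infty)^{|J|}$ and
$$B'\mathsf KW=w_J,\qquad|x_j'\mathsf KW|\le w_j\quad(j\notin J).$$
If this event is non-empty, then $B$ has full column rank, so $B'\mathsf KB$ is invertible. The map $(W,a)\mapsto W+Ba$ is then an affine bijection from $\{W:B'\mathsf KW=w_J\}\times\mathbb R^{|J|}$ onto $\mathbb R^n$. In these coordinates the event is a product set, and the density is proportional to $\exp(-\|W+Ba-\mu\|^2/2)$. This proves (i).

(ii) On the same event, $a=(B'\mathsf KB)^{-1}(B'\mathsf KY-w_J)$. So $h$ has Jacobian $\mathsf K^{1/2}\Pi\mathsf K^{1/2}$ almost everywhere, where $\Pi$ is an orthogonal projection of rank $|\widehat J|$. Since $\widehat\mu-\mu=\mathsf PU+(h-\mathsf K\mu)$, Stein's formula gives
$$R_w=\rho_0+\rho_1+2\,\mathrm E\operatorname{tr}(\mathsf P\mathsf K^{1/2}\Pi\mathsf K^{1/2})\ge\rho_0+\rho_1.$$

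(iii) Note that $0<k\le p$. Stein's formula and the Cauchy–Schwarz inequality give
$$\mathrm E\,U'h=k-\mathrm E\operatorname{tr}(\mathsf P\Pi)\ge k-\sqrt{k\rho_0}.\tag{A.4}$$
Let $(h^*,J^*)$ be a copy of $(h,\widehat J)$ independent of $U$. For $J\subset\{1,\dots,p\}$, let $H_J$ be the orthogonal projection onto $\mathsf K\mathcal X_{J\cup J^*}$. The vector $h-h^*$ lies in the range of $H_{\widehat J}$, and $\mathrm E\|h-h^*\|^2\le2\rho_1$. Hence
$$\mathrm E\,U'h=\mathrm E\,U'(h-h^*)\le\big(2\rho_1\,\mathrm E\|H_{\widehat J}U\|^2\big)^{1/2}.\tag{A.5}$$
The chi-squared moment generating function gives
$$\mathrm E\sum_J(k/p)^{|J|}\,2^{-\operatorname{rank}(H_J)/2}\,e^{\|H_JU\|^2/4}=(1+k/p)^p\le e^k.$$
Keep only the term $J=\widehat J$ and apply Jensen's inequality. Since $\mathrm E\operatorname{rank}H_{\widehat J}\le2k$,
$$\mathrm E\|H_{\widehat J}U\|^2\le4k\log(ep/k)+4k\log2\le7kL(k).$$
With (A.4) and (A.5), this gives $\sqrt k\le\sqrt{\rho_0}+\sqrt{14\rho_1L(k)}$. By Cauchy–Schwarz and (ii), $k\le15R_wL(k)$. If $k>R_w$, then $L(k)\le L(R_w)$ and the claim follows. If $k\le R_w$, it is immediate. ∎

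### A.3. Proof of Theorem 2.1

First let $w$ be generic. Condition as in Lemma A.2(i) and draw $T\subset\widehat J$ from Lemma A.1, taking $T=\emptyset$ if $\widehat J=\emptyset$. By (A.3), $\widehat\mu$ and $Ba=X\widehat\delta$ differ by a constant under this conditioning. So $V$ is the conditional variance of $\widehat\mu$, and $\mathrm EV\le R_w$. Therefore
$$\mathrm E|T|\le C_0tR_w,\qquad\mathrm E\operatorname{dist}^2(X\widehat\delta,\mathcal X_T)\le2C_0R_w+2k/t.$$

Define
$$\rho(T)=\min_{\operatorname{supp}\delta\subset T}R_{\rm ridge}(\theta-\delta;\lambda_2)=\rho_0+\operatorname{dist}^2(\mathsf K\mu,\mathsf K\mathcal X_T).$$
Because $\|\mathsf K\|\le1$,
$$\rho(T)\le\rho_0+2\|h-\mathsf K\mu\|^2+2\operatorname{dist}^2(X\widehat\delta,\mathcal X_T).$$
Lemma A.2(ii) and (iii) now give
$$\mathrm E\rho(T)\le(2+4C_0)R_w+60R_wL(R_w)/t.$$

Let $w$ tend to $(n\lambda_1/2)\mathbf 1$ through generic weights. The laws of $T$ live on a fixed finite set, so they converge along a subsequence. The function $\rho$ does not depend on $w$, and $R_w\to R$. The limiting law thus satisfies the bounds on $\mathrm E|T|$ and $\mathrm E\rho(T)$ with $R$ in place of $R_w$.

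By Markov's inequality, some $T$ has both $|T|$ and $\rho(T)$ at most three times these bounds. Take $\delta$ attaining $\rho(T)$, and set $\beta=\theta-\delta$. ∎

### A.4. Proof of Corollary 2.1

If $R\ge10^{-3}/p$, then $L(R)\le8\log(ep)$. Apply Theorem 2.1 with $t=\sqrt{\log(ep)/\ell}$.

If $R<10^{-3}/p$, the same holds for $R_w$ at nearby generic weights. Lemma A.2(iii) then gives $k\le1/2$, so $\widehat\delta=0$ with probability at least $1/2$. Hence $\|\mathsf K\mu\|^2\le2\rho_1$, and $R_{\rm ridge}(\theta;\lambda_2)\le2R_w$. Passing to the limit gives $O_\ell\le2R$. ∎

### A.5. Proof of Theorem 2.2

After rotating and rescaling, take $x_j=e_0+e_j$, where $e_0,\dots,e_p$ is the standard basis. Let $\phi$ be the standard normal density. Since $r/p\le1/5<\phi(1)$, there is $\tau\ge1$ with
$$p\,\phi(\tau)/\tau^3=r.$$
Taking logarithms shows that $L(r)\le C\tau^2$.

Choose $n\lambda_1/2=\tau+1$, and let $S$ be soft thresholding at this level. Define
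$$\theta^\circ_j=S(1+U_j)=(U_j-\tau)_+-(-U_j-\tau-2)_+,\qquad b=\mathrm E\theta_j^\circ,\qquad\theta=b\mathbf 1.$$
For $i=1,2$,
$$\mathrm E(U_j-\tau)_+^i=\phi(\tau)\int_0^\infty u^ie^{-\tau u-u^2/2}\,du.$$
Replacing $\tau$ by $\tau+2$ multiplies this quantity by at most $e^{-4}$. It follows that $0<b<1$ and
$$pb\ge c\,p\phi(\tau)/\tau^2=c\,r\tau,\qquad p\operatorname{Var}\theta_j^\circ\le4p\phi(\tau)/\tau^3=4r.$$

The data are $Y_0=pb+U_0$ and $Y_j=b+U_j$. The lasso's KKT conditions read
$$\widehat\theta_j=S\Big(Y_j+Y_0-\sum_i\widehat\theta_i\Big).$$
So $\theta^\circ$ is the lasso solution when $Y_0$ is replaced by $Y_0^\circ=1-b+\sum_j\theta_j^\circ$. The lasso fit is 1-Lipschitz in the data. Therefore
$$R_{\rm lasso}\le2\,\mathrm E\|X(\theta^\circ-\theta)\|^2+2\,\mathrm E(Y_0-Y_0^\circ)^2\le16r+2(2+4r)\le28r.$$

Now let $\delta$ have support $T$ with $|T|\le p/2$, and put $u=\theta-\delta$. By Cauchy–Schwarz,
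$$\|Xu\|^2\ge\Big\{(p-|T|)b+\sum_{j\in T}u_j\Big\}^2+\sum_{j\in T}u_j^2\ge\frac{(p-|T|)^2b^2}{1+|T|}\ge\frac{c\,r^2L(r)}{1+|T|}.$$
This proves the second claim. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

Leung and Barron (2006) prove the following for finitely many orthogonal projections whose prior weights sum to at most one. With $\sigma=1$, the exponentially weighted fit of Section 3.1 has risk at most
$$\min_{m,T}\big\{\|(I-\Pi_{m,T})\mu\|^2+\operatorname{rank}\Pi_{m,T}+4\log(1/\pi_{m,T})\big\}.\tag{B.1}$$
Here $\mu=X(\beta+\vartheta)$.

Following Dhillon et al. (2013), let $m(\lambda)$ be the number of eigenvalues of $\mathsf P_\lambda$ that are at least $1/2$. Then $m(\lambda)\le4\operatorname{tr}\mathsf P_\lambda^2$. Also $\operatorname{dist}(v,\mathcal V_{m(\lambda)})\le2\|\mathsf K_\lambda v\|$ for every $v$.

Theorem 2.1 with $t=1$ gives $\vartheta=\beta_1+\delta$, where $T=\operatorname{supp}\delta$ satisfies $|T|\le CR$ and $R_{\rm ridge}(\beta_1;\lambda_2)\le CRL(R)$. Take $m=\max\{m(\lambda),m(\lambda_2)\}$. Then
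$$\|(I-\Pi_{m,T})\mu\|^2+m\le8\{R_{\rm ridge}(\beta;\lambda)+R_{\rm ridge}(\beta_1;\lambda_2)\}.$$
If $T\ne\emptyset$, then $|T|+\log\binom p{|T|}\le2|T|L(|T|)\le CRL(R)$. Substituting into (B.1) proves the first claim. The bound on $M_r$ follows by taking lava to be the lasso, since $rL(r)$ is increasing. ∎

### B.2. Proof of Theorem 3.2

We construct one block with $m+2$ rows and $q=3\cdot2^m$ columns. The full design is block diagonal with $s$ copies. Ridge and the lasso separate across blocks, so their risks add over blocks.

**Step 1: the design.** List $\{\pm1\}^m$ as $\nu_0,\dots,\nu_{2^m-1}$. For $0\le l<2^m$ and $i\in\{0,1,2\}$, let $u_{l,i}\in\mathbb R^2$ be the unit vector at angle $\pi l/q+2\pi i/3$. Modulo $\pi$, these angles are distinct multiples of $\pi/q$. So for distinct pairs of indices,
$$|u_{l,i}'u_{\tilde l,\tilde\imath}|\le\cos(\pi/q)\le1-2/q^2.$$
Put $\varepsilon=(qm)^{-2}$ and take the columns $x_{l,i}=(u_{l,i},\varepsilon\nu_l)$, which have equal length. Since $\sum_iu_{l,i}=0$ and $\sum_iu_{l,i}u_{l,i}'=\frac32I_2$,
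$$XX'=\operatorname{diag}\big(\tfrac q2I_2,\ q\varepsilon^2I_m\big).$$

Let $\delta_l$ have the single non-zero entry $1/\varepsilon$ at position $(l,0)$. Let $\beta_l$ have entries $-2u_{\tilde l,\tilde\imath}'u_{l,0}/(q\varepsilon)$, indexed by $(\tilde l,\tilde\imath)$. Then
$$X\delta_l=(u_{l,0}/\varepsilon,\ \nu_l),\qquad X\beta_l=(-u_{l,0}/\varepsilon,\ 0),\qquad X(\beta_l+\delta_l)=(0,\ \nu_l).$$

**Step 2: the ridge risk.** Take $n\lambda_2=q\varepsilon$. Then $\mathsf P_{\lambda_2}$ equals $1/(1+2\varepsilon)$ on the first two coordinates and $\varepsilon/(1+\varepsilon)$ on the others. The variance is at most $2+m\varepsilon^2\le3$. The squared bias at $\beta_l$ is at most $4$. So $R_{\rm ridge}(\beta_l;\lambda_2)\le7$.

**Step 3: the lasso risk.** Take $n\lambda_1/2=1$. Let $\bar U\in\mathbb R^m$ consist of the last $m$ noise coordinates, each clipped to $[-m,m]$. Put
$$g=\big((1-\varepsilon\nu_l'\bar U)\,u_{l,0},\ \bar U\big).$$
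Then $x_{l,0}'g=1$. For every sign vector $\nu$ we have $\varepsilon|\nu'\bar U|\le q^{-2}$. Hence every other column $x$ satisfies
$$|x'g|\le(1+q^{-2})(1-2q^{-2})+q^{-2}\le1.$$
By the KKT conditions, the lasso maps the data $X\delta_l+g$ to the fit $X\delta_l$. The fit is 1-Lipschitz in the data, and $(|z|-m)_+\le z^2/(4m)$. Since $g$ is independent of the first two noise coordinates,
$$R_{\rm lasso}(\delta_l;\lambda_1)\le\mathrm E\|U-g\|^2\le2+(1+q^{-2})^2+\frac3{16m}\le7.$$

**Step 4: the sums.** Choose $l$ uniformly and independently in each block. By Steps 2 and 3, the resulting $\theta$ lies in $\Theta_{7s}$. The mean $X\theta$ consists of $2s$ zeros and $sm$ independent uniform signs.

Each sign is observed with standard normal noise, so any rule guesses it wrongly with probability at least $\Phi(-1)>1/7$. An estimate with the wrong sign has squared error at least one. The Bayes risk, and hence $M_r$, is therefore at least $sm/7$.

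Finally, $n\le3sm$ and $rL(r)\le7s(1+\log q)\le21sm$. ∎
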